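# Gaussian Interference Channel with Intersymbol Interference: No Continuous Spectral Capacity Formula of Finite Order

Claude

*Autonomous unpublished manuscript*

*Abstract*—The classical capacity formulas for Gaussian channels with intersymbol interference (ISI) share one shape: a union, over choices made at each frequency, of regions determined by finitely many frequency integrals. We prove that no such formula gives the capacity region of all two-user Gaussian interference channels with finite memory, with or without a common message. We assume only that the integrands are continuous in the link gains and ignore a common delay, and that the region depends lower semicontinuously on the integrals. The result holds even for the class of channels whose interference is strong at all but a fraction $\varepsilon$ of the frequencies. For every $J$ we construct one such channel, and a rate for user 2, at which user 1 can achieve more than $1/\varepsilon$ nats. At that rate, every formula with $J$ integrals that is an inner bound on the class allows user 1 at most $\varepsilon$ nats. Outer bounds fail by the same margin on other channels of the class.

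## I. INTRODUCTION

A Gaussian channel with ISI is usually analyzed by passing to a circular channel, which the discrete Fourier transform (DFT) splits into parallel tones. If the inputs can be optimized tone by tone, the answer is a short list of integrals over frequency. Hirt and Massey [2] did this for one user, Cheng and Verdú [3] for the multiple access channel, and Goldsmith and Effros [4] for the broadcast channel. Monemizadeh, Hajizadeh, Seyedin and Hodtani [1] applied the method to the compound multiple access channel with a common message. From it they deduced a region for the strong interference channel with ISI, described by six rate integrals and two power integrals.

Several results suggest that more elaborate integrals might cover every two-user interference channel. Sankar *et al.* [5] found the capacity regions of uniformly strong and ergodic very strong fading channels, and the sum capacities of other classes. They showed that codewords may have to span several sub-channels, but their formulas are still finite lists of averages. Related sum-capacity results appear in [6], [7], and Farsani [8] approximated the fading capacity region to within one bit. On the negative side, Wydaeghe reported a flat two-user channel on which Gaussian Han–Kobayashi coding [9] is slightly suboptimal [10], and uncomputable sum capacities for channels with many users [11]. Neither result excludes a two-user ISI formula whose integrands are non-Gaussian, multi-letter or uncomputable.

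Here we exclude all such formulas, under mild continuity assumptions. Once strong interference may fail on an arbitrarily small fraction of the band, the region of [1] cannot be extended by changing its integrands or by adding finitely many new ones. Solving the flat interference channel would not remove this obstruction. Measured by the rate of user 1 at a prescribed rate of user 2, the error is unbounded both as a difference and as a ratio.

The construction pairs a weak tone with a strong tone that user 2 only just declines to use. A small rotation across the pair opens a direction for user 1 at almost no cost to user 2. Signaling across sub-channels is known to help with three or more users [12], [13]. For the flat two-user channel, correlated Gaussian inputs do not enlarge the Gaussian Han–Kobayashi region [14]. We use many kinds of pairs, and prove for arbitrary codes that one kind cannot substitute for another. A formula with few integrals cannot keep track of them all. The converse uses the transportation argument of Polyanskiy and Wu [15] and a recursion for estimation errors (Lemma 3). The final dimension count is similar in spirit to Hart's count of the commodities needed to represent a market game [16].

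Section II defines the channel and the formulas. Section III states the results, and Section IV proves Theorem 1.

## II. DEFINITIONS AND CHANNEL MODEL

Logarithms are natural. We write $\langle u\rangle=\frac1\pi\int_0^\pi u(\omega)\,d\omega$, and we normalize the measure of frequency sets in the same way. Also, $\operatorname{mmse}(X|S)=E\|X-E[X|S]\|^2$, and $W_2$ denotes the quadratic Wasserstein distance.

We use the real channel of [1] with white unit-variance Gaussian noise:

$$y_{q,t}=\sum_{l=0}^{m}\big(h_{1q,l}\,x_{1,t-l}+h_{2q,l}\,x_{2,t-l}\big)+z_{q,t},\qquad q=1,2. \tag{1}$$

The memory $m$ is finite but arbitrary. Each sender knows a common message and its own private message, and its receiver must decode both with vanishing average error probability. Each length-$n$ codeword of sender $q$ has energy at most $nP_q$, and the inputs are zero outside the block. We denote the transfer functions by $H=(H_{11},H_{12},H_{21},H_{22})$ and the capacity region of triples $(R_0,R_1,R_2)$ by $\mathcal C(H)$.

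A channel is *$\varepsilon$-nearly strong* if $|H_{12}|\ge|H_{11}|$ and $|H_{21}|\ge|H_{22}|$ outside a set of frequencies of measure at most $\varepsilon$. These channels form the class $\mathcal H_\varepsilon$.

**Definition 1:** A *spectral formula of order $J=J'+J''$* consists of a set $\Theta$, a cost $p:\Theta\to\mathbb R^{J'}$, a set $\mathcal P\subset\mathbb R^{J'}$, an integrand $f:\mathbb C^4\times\Theta\to\mathcal D$ with $\mathcal D\subset\mathbb R^{J''}$ convex, and a set of rate triples $\mathcal R(\mathbb I)$ for each $\mathbb I\in\mathcal D$. All of these may depend on $P_1,P_2$. We require the following.

- **(F1)** For each fixed $\theta$, the map $h\mapsto f(h,\theta)$ is continuous, and it is unchanged when $h$ is multiplied by a scalar of modulus one.
- **(F2)** If $\mathbb I_l\to\mathbb I$ in $\mathcal D$, then every point of $\mathcal R(\mathbb I)$ is a limit of points $R^{(l)}\in\mathcal R(\mathbb I_l)$.

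The formula assigns to $H$ the region

$$\mathcal F(H)=\operatorname{closure}\bigcup_{\theta(\cdot):\ \langle p(\theta)\rangle\in\mathcal P}\mathcal R\big(\langle f(H,\theta)\rangle\big). \tag{2}$$

The union is over *controls* $\theta:[0,\pi]\to\Theta$ for which $p(\theta(\omega))$ and $f(H(\omega),\theta(\omega))$ are integrable.

Condition (F2) holds for polytopes $\{R\ge0:\mathbf AR\le\mathbb I\}$ with $\mathbb I\ge0$, as one sees by scaling $R$. Thus regions (13) and (16) of [1] are spectral formulas of orders 10 and 8. Their control consists of two powers and two power splits.

A control value may also be a finite-power joint law of inputs, auxiliary variables and time sharing for any number of uses of one tone. Hence Han–Kobayashi regions evaluated tone by tone are covered, with joint coding across tones and arbitrary input laws. The continuity in (F1) then follows from Lemma 1 below.

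*Remark 1:* The terms (14-7) and (14-8) of [1] fix the relative phase of the two common signals. That phase must in general be optimized, since negating $x_2$ changes those terms but not the capacity. Adding it to the control leaves the order unchanged. Our proofs use no result of [1].

## III. MAIN RESULTS

We first state the construction and its consequences for inner and outer bounds. We then treat single points of the boundary.

### A. Capacity Region of the Nearly Strong Interference Channel with ISI

***Theorem 1:*** Let $J\ge1$ and $0<\varepsilon\le1/4$. There exist powers $P_1,P_2$, numbers $r\in(0.3,0.35)$ and $\Delta\in(0,1)$, and a channel $H\in\mathcal H_\varepsilon$ with the following properties.

(a) The triple $(0,\,2/\varepsilon,\,r+\Delta)$ belongs to $\mathcal C(H)$.

(b) Let $\mathcal F$ be any spectral formula of order at most $J$, and let $R\in\mathcal F(H)$. Then there are channels $H^{(l)}\in\mathcal H_\varepsilon$ and points $R^{(l)}\in\mathcal F(H^{(l)})$ with $R^{(l)}\to R$, such that $\mathcal C(H^{(l)})$ contains $(0,0,r+\Delta)$ and all its points satisfy

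$$R_2\ge r\quad\Longrightarrow\quad R_1\le\varepsilon\ \text{ and }\ R_2\le r+8\Delta. \tag{3}$$

*Proof:* See Section IV.

**Corollary 1:** With the notation of Theorem 1, let $\mathcal F$ be a spectral formula of order at most $J$.

1. If $\mathcal F$ is an inner bound throughout $\mathcal H_\varepsilon$, then every point of $\mathcal F(H)$ with $R_2>r$ has $R_1\le\varepsilon$, although $(0,2/\varepsilon,r+\Delta)$ is achievable on $H$.
2. If $\mathcal F$ is an outer bound throughout $\mathcal H_\varepsilon$, then on some channel of $\mathcal H_\varepsilon$ it contains a point with $R_1>1/\varepsilon$ and $R_2>r$, although $R_2\ge r$ forces $R_1\le\varepsilon$ on that channel.

In particular, no spectral formula of any order equals the capacity region throughout $\mathcal H_\varepsilon$. The same statements hold without the common message.

*Proof:* For part 1, apply (b) to the given point. The points $R^{(l)}$ are achievable, and eventually $R_2^{(l)}>r$, so $R_1^{(l)}\le\varepsilon$. For part 2, apply (b) to the point in (a). That point has $R_0=0$, so both arguments also apply to the slice $R_0=0$. ∎

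### B. Equal-Rate and Weighted-Sum Capacities

A *scalar spectral formula* is a quantity $\sup_\theta\Phi(\langle f(H,\theta)\rangle)$, with controls, integrands and order as in Definition 1 and with $\Phi:\mathcal D\to[0,\infty)$ continuous.

**Corollary 2:** Let $0<\varepsilon\le1/4$. No scalar spectral formula equals $\max\{t:(0,t,t)\in\mathcal C(H)\}$ for all $H\in\mathcal H_\varepsilon$ and all powers. For each $J$ there are also powers and a weight $\beta>0$ for which no scalar spectral formula of order at most $J$ equals $\max_{\mathcal C(H)}(R_1+\beta R_2)$ throughout $\mathcal H_\varepsilon$, even if the formula is designed for that weight.

*Proof:* Apply Theorem 1(b) with $\mathcal R(\mathbb I)=\{(0,t,t):0\le t\le\Phi(\mathbb I)\}$. An exact formula would give $H^{(l)}$ an equal-rate capacity of at least $r+\Delta-o(1)$. By (3) and $\varepsilon<r$, that capacity is at most $r$.

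For the weighted sum, take $\beta=\varepsilon/\Delta$ and

$$\mathcal R(\mathbb I)=\{(0,R_1,R_2)\ge0:\ R_1+\beta R_2\le\Phi(\mathbb I)\}.$$

An exact formula would give $H^{(l)}$ a value of at least $\beta(r+\Delta)+2/\varepsilon-o(1)$. By (3), achievable points with $R_2\ge r$ have value at most $\beta(r+\Delta)+8\varepsilon$. A point with $R_2<r$ can be time-shared with $(0,0,r+\Delta)$ to reach $R_2=r$, and then (3) gives $R_1\le\beta(r+\Delta-R_2)$. Since $8\varepsilon<2/\varepsilon$, this is a contradiction. ∎

*Remark 2:* The gap in Corollary 1 is measured in $R_1$ at fixed $R_2$, very near the single-user capacity of user 2. It is therefore compatible with constant-gap results such as [8], which relax both rates. The examples use very large gains, and we do not bound their memory. We make no claim about the unweighted sum capacity, or about formulas whose order grows with the memory.

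## IV. PROOF OF THEOREM 1

### A. Three Lemmas on Parallel Channels

All random vectors have finite second moments. We use two published facts. The first is Talagrand's inequality [17], in the form [15, eq. (5)]: if $Q=\mathcal N(0,\Sigma)$, then $W_2^2(P,Q)\le2\|\Sigma\|\,D(P\|Q)$, where $\|\Sigma\|$ is the largest eigenvalue.

The second is the I-MMSE identity [18]. For a set $K$ of coordinates, let $S_K(\gamma)=\gamma X_K+\mathsf B_K(\gamma)$, where $\mathsf B$ is a standard Brownian motion independent of all other variables. We call $S_K(\gamma)$ an observation of *precision* $\gamma$. It is equivalent to observing $\sqrt\gamma X_K$ in unit noise, and the precisions of independent observations add. For side information $\Xi$ with $(X,\Xi)$ independent of $\mathsf B_K$,

$$2I(X_K;S_K(\gamma)\,|\,\Xi)=\int_0^\gamma\operatorname{mmse}(X_K\,|\,S_K(u),\Xi)\,du. \tag{4}$$

The integrand is nonincreasing and at most $|K|/u$.

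The first two lemmas adapt the method of [15].

**Lemma 1:** Suppose that each of $U,U'\in\mathbb R^d$ is the sum of a standard Gaussian vector and an independent vector. Then

$$|h(U)-h(U')|\le\sqrt d\,W_2(U,U')+\tfrac12W_2^2(U,U').$$

*Proof:* Write $U'=U_0+Z$ with $Z$ standard Gaussian, and let $e^{-\psi}$ be the density of $U'$. Then $\nabla\psi(y)=E[Z|U'=y]$ and $\nabla^2\psi(y)=I-\operatorname{Cov}(U_0|U'=y)\preceq I$. For any coupling,

$$h(U)\le E\psi(U)\le h(U')+E[\nabla\psi(U')\cdot(U-U')]+\tfrac12E\|U-U'\|^2.$$

Apply Cauchy–Schwarz with $E\|\nabla\psi(U')\|^2\le d$, and then exchange $U$ and $U'$. ∎

Now consider at most $N$ real tones with output

$$Y=X+V+Z, \tag{5}$$

where $X,V,Z$ are independent and $Z$ is standard Gaussian. Here $X$ is the interference, and $V$ is the received signal of user 2, whose power gain on tone $j$ is $w_j\in(0,2]$. Each of $X$ and $V$ may be arbitrarily dependent across tones.

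Put $v_j=EV_j^2$. Let $c(w)=\log w-1+1/w$ for $w\ge1$, and $c(w)=0$ for $w<1$. The *loss* of user 2 relative to water-filling at level one is

$$\Lambda=\sum_j\big[c(w_j)+v_j/w_j\big]-2I(V;Y). \tag{6}$$

Concavity of the logarithm and the bounds $2I(V;Y)\le2I(V;V+Z)\le\sum_j\log(1+v_j)$ give

$$\chi_j:=c(w_j)+v_j/w_j-\log(1+v_j)\ge0,\qquad\sum_j\chi_j\le\Lambda. \tag{7}$$

**Lemma 2:** Let $K=\{j:w_j>1\}$, and suppose that $w_j\ge1+s_*$ on $K$, where $0<s_*\le1$. If $\Lambda\le N$, then

$$\operatorname{mmse}(X_K|X+Z)\le22\sqrt{N\Lambda}/s_*.$$

*Proof:* Let $\tilde Z$ be an independent centered Gaussian vector with covariance $\operatorname{diag}(\bar w_j)$, where $\bar w_j=\max(w_j,1)$. Direct calculation gives

$$2D(V+Z\|\tilde Z)=\sum_j[c(w_j)+v_j/\bar w_j]-2I(V;V+Z).$$

Hence

$$2D(V+Z\|\tilde Z)+2[I(V;V+Z)-I(V;Y)]\le\Lambda,$$

and both terms on the left are nonnegative. Talagrand's inequality gives $W_2^2(V+Z,\tilde Z)\le2\Lambda$. By Lemma 1, both $|h(V+Z)-h(\tilde Z)|$ and $|h(Y)-h(X+\tilde Z)|$ are at most $\sqrt{2N\Lambda}+\Lambda$. Expanding in entropies,

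$$\begin{aligned}2[I(X;X+Z)-I(X;X+\tilde Z)]&\le2[I(V;V+Z)-I(V;Y)]+4\sqrt{2N\Lambda}+4\Lambda\\&\le11\sqrt{N\Lambda}.\end{aligned}$$

The observation $X+\tilde Z$ has precision at most $1/(1+s_*)$ on $K$ and precision one elsewhere. By (4), the left side is at least $(s_*/2)\operatorname{mmse}(X_K|X+Z)$. ∎

The next lemma is the main step of the converse. It bounds the information that $X$ carries on a set $T$ at very high precision by the information in much coarser observations.

**Lemma 3:** Let $0<s\le1/4$ and $s\le\sigma\le1$. Partition the tones into $T,D,E$, with $w_j=1+s$ on $T$ and $w_j\le1-\sigma$ on $D$. Suppose that $M\ge|T|$, $0<g\le G$, and

$$\Lambda\le s^2M,\qquad g\Lambda\le s\sigma M.$$

Then, with $n=\lceil s^{-2}\rceil$,

$$2(1-s)\,I(X_T;S_T(G))\le2I\big(X;S_{T\cup E}(n),S_D(1)\big)+M\Big(8+\log\frac Gg\Big). \tag{8}$$

*Proof:* Write $w=1+s$.

*Step 1: Energy of $V$.* On $D$ we have $\chi_j\ge\sigma v_j$. On $T$, with $\rho_j=(1+v_j)/w$, we have $\chi_j=\rho_j-1-\log\rho_j\ge(\sqrt{\rho_j}-1)^2$. By (7) and the triangle inequality, $\sum_T\rho_j\le(\sqrt{|T|}+\sqrt\Lambda)^2$. Therefore

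$$E\|V_D\|^2\le\Lambda/\sigma,\qquad E\|V_T\|^2\le\big((1+s)^3-1\big)M\le4sM. \tag{9}$$

*Step 2: A recursion.* For $\gamma,t\ge0$ let $S=(S_T(\gamma),S_E(t))$, and define

$$\begin{aligned}e(\gamma,t)&=\operatorname{mmse}(X_T\,|\,S,X_D+Z_D),\\ d(\gamma,t)&=\operatorname{mmse}(X_T\,|\,S,Y_D)-e(\gamma,t).\end{aligned}$$

Put $\hat X=E[X_T|S,Y_D]$ and $\hat X'=E[X_T|S,Y_D,V]=E[X_T|S,X_D+Z_D]$. Orthogonality gives $d=E\|\hat X'-\hat X\|^2\ge0$ and $E[V_T\cdot(X_T-\hat X')]=0$. With (9), it follows that

$$E\|Y_T-\hat X\|^2\le|T|+E\|V_T\|^2+e+d+4\sqrt{sMd},$$

where $e$ and $d$ are evaluated at $(\gamma,t)$. Comparing with the density $\mathcal N(0,wI)$, we get

$$2h(Y_T|Y_{T^c},S)-2h(Z_T)\le\sum_{j\in T}\Big[c(w)+\frac{v_j}{w}\Big]+\frac{e+d+4\sqrt{sMd}}{w}. \tag{10}$$

Given $V$, the output adds one unit of precision on every tone. Thus (4) gives

$$\begin{aligned}2h(Y_T|Y_{T^c},S,V)-2h(Z_T)&=2I(X_T;X_T+Z_T\,|\,X_{T^c}+Z_{T^c},S)\\&=\int_\gamma^{\gamma+1}e(u,t+1)\,du\ \ge\ e(\gamma+1,t+1).\end{aligned} \tag{11}$$

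Since $V$ is independent of $(X,S)$,

$$\begin{aligned}I(V;Y)&\le I(V;Y_{T^c}|S)+I(V;Y_T|Y_{T^c},S),\\ 2I(V;Y_{T^c}|S)&\le2I(V;V_{T^c}+Z_{T^c})\le\sum_{j\notin T}[c(w_j)+v_j/w_j].\end{aligned}$$

Combining these bounds with (6), (10) and (11) yields

$$e(\gamma+1,t+1)\le\frac{e(\gamma,t)}{w}+\Lambda+d(\gamma,t)+4\sqrt{sM\,d(\gamma,t)}. \tag{12}$$

*Step 3: The integral of $d$.* Apply (4) with side information $(Y_D,S_E(t))$, apply it again with $V_D$ added, and subtract. For all $\gamma$ and $t$,

$$\int_0^\gamma d(u,t)\,du=2I(V_D;S_T(\gamma)\,|\,Y_D,S_E(t))\le2I(V_D;V_D+Z_D)\le\frac\Lambda\sigma. \tag{13}$$

The first inequality follows by revealing $X$, and the second from (9).

*Step 4: Iteration.* Let $F_t=\int_t^{t+g}e(\gamma,t)\,d\gamma$. Integrate (12) over $[t,t+g]$, using (13) and Cauchy–Schwarz:

$$F_{t+1}\le\frac{F_t}{w}+g\Lambda+\frac\Lambda\sigma+4\sqrt{\frac{sMg\Lambda}{\sigma}}\le\frac{F_t}{w}+6sM.$$

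Since $w^n\ge ns\ge1/s$ and $6w\le8$, we obtain $F_n\le sF_0+8M$. Moreover,

$$F_0=2I(X_T;S_T(g)\,|\,X_D+Z_D)\le2I(X_T;S_T(G)).$$

Finally, data processing, the chain rule and (4) give

$$\begin{aligned}2I(X_T;S_T(G))&\le2I\big(X;S_T(n+G),S_E(n),S_D(1)\big)\\&=2I\big(X;S_{T\cup E}(n),S_D(1)\big)+F_n+\int_{n+g}^{n+G}e(\gamma,n)\,d\gamma.\end{aligned}$$

As $e(\gamma,n)\le M/\gamma$, the last integral is at most $M\log(G/g)$. Rearranging proves (8). ∎

### B. The Channels

Set $\tau=\varepsilon/(2J+9)$ and $k=\lceil8/(\varepsilon\tau)\rceil$. For a large number $L$, define

$$s_i=e^{-L^i}\ \ (0\le i\le k),\qquad\mu_i=\tau L^{-i}\ \ (1\le i\le k),\qquad\lambda=s_k^8.$$

Let $\mu=\sum_{i=1}^k\mu_i$ and $\mu_0=1-2\mu$. With sums over $1\le i\le k$, put

$$P^*=\frac{\mu_0}{2}+\sum_i\frac{\mu_is_i}{1+s_i},\qquad 2r^*=\mu_0\log2+\sum_i\mu_i\log(1+s_i).$$

The constants of the theorem are

$$P_1=2\mu,\qquad P_2=P^*+\lambda/4,\qquad\Delta=\lambda/16,\qquad r=r^*-2\Delta.$$

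Fix $L$ so large that $s_1\le1/4$, $\mu\le\min(1/16,\varepsilon/2,1/k)$, $P_2\le1$ and $r\in(0.3,0.35)$. For every $1\le i\le k$ we also require $\lambda\le k\mu_is_i^2$ and

$$P_1+22s_k+(2L^i+1)\sum_{j\ge i}\mu_j+k\mu_i\Big(8+L^{i-1}+\log\frac1{k\mu_i}\Big)\le3\tau. \tag{14}$$

This is possible because, as $L\to\infty$, the left side of (14) tends to $2\tau$ and $r$ tends to $\frac12\log2$.

There are $2k+1$ types of frequencies. Their nominal bandwidths depend on a vector $x\in[0,\infty)^k$.

| Type | Nominal $H_{11}^2$ | Nominal $H_{22}^2=w$ | Bandwidth $\nu$ |
|---|---|---|---|
| $A_i$ | $G_i=s_i/\lambda$ | $1+s_i$ | $x_i\mu_i$ |
| $B_i$ | $0$ | $1-s_i$ | $\mu_i$ |
| $O$ | $0$ | $2$ | $\mu_0$ |

Call $x$ *balanced* if

$$\sum_i(x_i-1)\,\zeta_i=0,\qquad\text{where }\ \zeta_i=\Big(1,\ \mu_i,\ \frac{\mu_is_i}{1+s_i},\ \mu_i\log(1+s_i)\Big). \tag{15}$$

The all-ones vector $\mathbf 1$ is balanced. For balanced $x$, we have $x_i\le k$, the bandwidths sum to one, and

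$$\sum_{\text{types}}\nu\,c(w)=2r^*-P^*. \tag{16}$$

A common delay changes neither $\mathcal C$ nor $\mathcal F$, so we may use symmetric impulse responses supported on $[-m,m]$. For balanced $x$, an *$(x,\eta)$-channel* is one with the following properties.

- $H_{12}=1$, and $H_{21}=\Gamma$ for some constant $\Gamma\ge2$.
- $H_{11}$ and $H_{22}$ are cosine polynomials, and $(H_{11},H_{22})$ takes values in $\mathcal Q=[0,\lambda^{-1/2}]\times[0,\sqrt2]$.
- For each type, the set of frequencies at which $H_{11}$ and $H_{22}$ both differ from their nominal values by less than $\eta$ has measure at least $(1-\eta)\nu$. We say that these frequencies have that type.

Such channels exist for every $\eta>0$. Indeed, the Fejér means of an even step function with values in $\mathcal Q$ stay in $\mathcal Q$, and they converge to it away from its jumps.

Fix $\eta\le\varepsilon/2$ so small that no frequency can have two types and

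$$\delta:=2\eta+\frac{3\eta}{2}\log\Big(1+\frac1{3\eta\lambda}\Big)\le\min(\tau,\Delta/8).$$

Interference is strong at frequencies of types $B_i$ and $O$. The remaining frequencies have measure at most $\mu+\eta\le\varepsilon$, so every $(x,\eta)$-channel belongs to $\mathcal H_\varepsilon$.

Consider the $N$-block circular version of such a channel. Its matrices are symmetric and circulant, so the real DFT turns it into $N$ real tones with gains $H(2\pi j/N)$. The frequency set of each type is open. For large $N$ we can therefore select $\lfloor(1-2\eta)\nu N\rfloor$ tones of each type, leaving at most $3\eta N$ tones unselected.

The *ideal channel* consists of the selected tones with their nominal gains. Its output at receiver 2 is $Y$ in (5), where $X_j=X_{1,j}$ and $V_j=\sqrt{w_j}X_{2,j}$. Its output $Y'$ at receiver 1 is $X$, scaled by the nominal values of $H_{11}$, plus unit noise. For independent inputs with $E\|X_q\|^2\le N$, the circular outputs $Y_1,Y_2$ satisfy

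$$|I(X_1;Y_1|X_2)-I(X;Y')|\le N\delta,\qquad|I(X_2;Y_2)-I(V;Y)|\le N\delta. \tag{17}$$

To see this, first subtract $\Gamma X_2$ from $Y_1$. Each received signal then has energy at most $N/\lambda$. By the Gaussian entropy bound, deleting the unselected outputs costs at most $\frac{3\eta N}{2}\log(1+\frac1{3\eta\lambda})$. Replacing the remaining gains by their nominal values moves each output by at most $\eta\sqrt N$ in $W_2$, and leaves its entropy given the intended input unchanged. Lemma 1 bounds the resulting change by $2\eta N$.

### C. Achievability

Take $H_{11},H_{22}$ from a $(\mathbf 1,\eta/2)$-channel, which is also a $(\mathbf 1,\eta)$-channel. The constant $\Gamma$ is chosen below.

Pair the selected $A_i$ tones with the selected $B_i$ tones, and put $\kappa_i=\lambda/s_i^2$. Independently on each pair, use

$$(X_A,X_B)=\xi\,\big(\sqrt{\kappa_i},\ \sqrt{1-\kappa_i}\big),\qquad(V_A,V_B)=\xi'\big(\sqrt{1-\kappa_i},\ -\sqrt{\kappa_i}\big),$$

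with independent $\xi\sim\mathcal N(0,1)$ and $\xi'\sim\mathcal N(0,s_i)$. On each selected $O$ tone use $X=0$ and an independent $V\sim\mathcal N(0,1)$. Both senders are silent elsewhere.

The two directions are orthogonal, so on the ideal channel user 2 obtains $\frac12\log(1+s_i)$ per pair. Its transmitted energy per pair is

$$s_i\Big(\frac{1-\kappa_i}{1+s_i}+\frac{\kappa_i}{1-s_i}\Big)=\frac{s_i}{1+s_i}+\frac{2\lambda}{1-s_i^2}\le\frac{s_i}{1+s_i}+3\lambda.$$

User 1 spends unit energy per pair and obtains

$$\tfrac12\log(1+G_i\kappa_i)=\tfrac12\log(1+1/s_i)\ge L^i/2.$$

The average powers are at most $\mu<P_1$ and $P^*+3\lambda/16<P_2$. By (17),

$$\begin{aligned}\tfrac1NI(X_1;Y_1|X_2)&\ge(1-2\eta)\,k\tau/2-\delta-o(1),\\ \tfrac1NI(X_2;Y_2)&\ge(1-2\eta)\,r^*-\delta-o(1).\end{aligned}$$

The limits of the right sides strictly exceed $k\tau/4\ge2/\varepsilon$ and $r^*-\Delta=r+\Delta$, respectively.

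A cyclic extension by $2m$ samples realizes the circular channel within (1). Each time sample has variance at most one, since the input covariance matrices have norm at most one. Thus all the strict rate and power inequalities survive the extension for some large fixed $N$.

Now choose $\Gamma\ge2$ so large that $I(X_2;Y_1)\ge I(X_2;Y_2)$. This completes the definition of $H$. Use independent random codebooks over many extended blocks. Both receivers decode user 2 while treating user 1 as noise. Receiver 1 then subtracts that signal and decodes its own message. This proves part (a).

On any $(x,\eta)$-channel we may instead silence user 1, and give $V$ variance $s_i$ on the selected $A_i$ tones and variance one on the selected $O$ tones. By (15), the same estimates show that $(0,0,r+\Delta)$ is achievable.

### D. Converse

**Lemma 4:** If $x$ is balanced and has at most $J+4$ nonzero entries, then every point of the capacity region of an $(x,\eta)$-channel satisfies (3).

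*Proof:* Take a reliable sequence of codes with $R_2\ge r$. In each code, fix the value of the common message with the smallest error probability. The two inputs are then independent. Appending $2m$ zeros gives a code for the circular channel, whose length we call $N$. Fano's inequality and (17) give

$$NR_1\le I(X;Y')+N\delta+o(N),\qquad NR_2\le I(V;Y)+N\delta+o(N).$$

By (6), (7) and (16), for large $N$,

$$0\le\frac\Lambda N\le2r^*-P^*+P_2-2R_2+2\delta+o(1)\le\lambda-2(R_2-r).$$

Thus $R_2\le r+8\Delta$ and $\Lambda\le\lambda N$.

Fix $i$ with $x_i>0$. Let $T$ be the selected $A_i$ tones, $D$ the selected tones of types $B_1,\dots,B_{i-1}$, and $E$ the other selected tones. Apply Lemma 3 with

$$s=s_i,\qquad\sigma=s_{i-1},\qquad M=k\mu_iN,\qquad G=G_i,\qquad g=k\mu_is_{i-1}G_i.$$

Its hypotheses hold by the choice of $L$. The last term of (8) equals $N$ times the last term on the left of (14).

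Each tone of $T\cup E$ either has $w_j\ge1+s_k$ or has one of the types $B_i,\dots,B_k$. We use Lemma 2 for the former and the error bound $1/u$ for the latter. By (4),

$$\begin{aligned}2I\big(X;S_{T\cup E}(n),S_D(1)\big)&=2I(X;X+Z)+\int_1^n\operatorname{mmse}\big(X_{T\cup E}\,|\,S_{T\cup E}(u),S_D(1)\big)\,du\\&\le NP_1+(n-1)\frac{22N\sqrt\lambda}{s_k}+N(\log n)\sum_{j\ge i}\mu_j\\&\le N\Big[P_1+22s_k+(2L^i+1)\sum_{j\ge i}\mu_j\Big].\end{aligned}$$

The last line uses $n-1\le s_k^{-2}$, $\sqrt\lambda=s_k^4$ and $n\le2s_i^{-2}$. Now (8), (14) and $s_i\le1/4$ give

$$I(X_T;Y'_T)=I(X_T;S_T(G_i))\le2\tau N.$$

Only tones of types $A_i$ contribute to $I(X;Y')$, and their noises are independent. Hence $I(X;Y')\le2\tau(J+4)N$, and so $R_1\le2\tau(J+4)+\delta\le\varepsilon$. ∎

### E. Redistributing the Bandwidth

It remains to prove part (b). By a diagonal argument, we may assume that $R\in\mathcal R(\langle f(H,\theta)\rangle)$ for a control $\theta$ with $\langle p(\theta)\rangle\in\mathcal P$. Write

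$$\varphi(\omega)=\big(p(\theta(\omega)),\ f(H(\omega),\theta(\omega))\big).$$

This vector has at most $J$ coordinates.

Choose a set $\Omega_i$ of frequencies of type $A_i$ with measure exactly $(1-\eta/2)\mu_i$. The $k$ vectors $z_i=(\langle 1_{\Omega_i}\varphi\rangle,\zeta_i)$ lie in a space of dimension at most $J+4$. By Carathéodory's theorem for cones,

$$\sum_iz_i=\sum_ix_iz_i$$

for some $x\ge0$ with at most $J+4$ nonzero entries. The last four coordinates show that $x$ is balanced.

Let $\rho=x_i$ on $\Omega_i$, and $\rho=1$ elsewhere. Then $\langle\rho\rangle=1$ and $\langle\rho\varphi\rangle=\langle\varphi\rangle$. Under the probability density $\rho$, each type has probability at least $(1-\eta/2)\nu$, where $\nu$ is now its bandwidth for $x$.

The mean of an integrable finite-dimensional random vector lies in the convex hull of its values. Apply this fact, under $\rho$, to $\varphi$ together with the indicators of the types. It gives finitely many frequencies $\omega_u$ and weights $\alpha_u>0$, summing to one, such that

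$$\sum_u\alpha_u\varphi(\omega_u)=\langle\varphi\rangle \tag{18}$$

and each type has total weight at least $(1-\eta/2)\nu$.

Divide $[0,\pi]$ into intervals of measures $\alpha_u$. On interval $u$, set $\bar H=H(\omega_u)$ and $\bar\theta=\theta(\omega_u)$. Extend $\bar H$ evenly, and let $H^{(l)}$ be its Fejér means. They converge to $\bar H$ away from its jumps, and the types are defined by strict inequalities. Therefore $H^{(l)}$ is an $(x,\eta)$-channel for all large $l$, and we discard the earlier terms. Each $H^{(l)}$ belongs to $\mathcal H_\varepsilon$, achieves $(0,0,r+\Delta)$ by Section IV-C, and satisfies (3) by Lemma 4.

By (18), $\langle p(\bar\theta)\rangle=\langle p(\theta)\rangle\in\mathcal P$. The control $\bar\theta$ takes finitely many values, and all the gains stay in a compact set. Thus (F1), bounded convergence and (18) give

$$\langle f(H^{(l)},\bar\theta)\rangle\ \longrightarrow\ \langle f(\bar H,\bar\theta)\rangle=\langle f(H,\theta)\rangle.$$

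By (F2), there are points $R^{(l)}\in\mathcal F(H^{(l)})$ converging to $R$. This completes the proof of Theorem 1. ∎

## REFERENCES

[1] M. Monemizadeh, S. Hajizadeh, S. A. Seyedin, and G. Abed Hodtani, "Compound multiple access channel with common message and intersymbol interference," arXiv:1212.3557, 2012.

[2] W. Hirt and J. L. Massey, "Capacity of the discrete-time Gaussian channel with intersymbol interference," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[3] R. S. Cheng and S. Verdú, "Gaussian multiaccess channels with ISI: Capacity region and multiuser water-filling," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] A. J. Goldsmith and M. Effros, "The capacity region of broadcast channels with intersymbol interference and colored Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[5] L. Sankar, X. Shang, E. Erkip, and H. V. Poor, "Ergodic fading interference channels: Sum-capacity and separability," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

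[6] X. Shang, B. Chen, G. Kramer, and H. V. Poor, "Noisy-interference sum-rate capacity of parallel Gaussian interference channels," arXiv:0903.0595, 2009.

[7] S. W. Choi and S.-Y. Chung, "On the separability of parallel Gaussian interference channels," arXiv:0905.1537, 2009.

[8] R. K. Farsani, "The capacity region of the wireless ergodic fading interference channel with partial CSIT to within one bit," arXiv:1302.1836, 2013.

[9] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[10] R. Wydaeghe, "A counterexample to the conjectured optimality of Gaussian Han–Kobayashi coding," arXiv:2612.24778.

[11] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[12] V. R. Cadambe and S. A. Jafar, "Multiple access outerbounds and the inseparability of parallel interference channels," arXiv:0802.2125, 2008.

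[13] B. Nazer, M. Gastpar, S. A. Jafar, and S. Vishwanath, "Ergodic interference alignment," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[14] C. Nair and D. Ng, "Invariance of the Han–Kobayashi region with respect to temporally-correlated Gaussian inputs," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[15] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1504.04419.

[16] S. Hart, "The number of commodities required to represent a market game," *J. Econ. Theory*, vol. 27, 1982.

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[18] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.
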